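\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\y}{\mathbf y}
\newcommand{\x}{\mathbf x}
\newcommand{\h}{\mathbf h}
\newcommand{\pU}{\mathsf U}
\newcommand{\pV}{\mathsf V}
\newcommand{\pI}{\mathsf I}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Exact Inference in Large Margin Boltzmann Machines:\\ A Sharp Determinantal Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact structured prediction is intractable on general graphs. Miao and Rao showed that a directed model trained with the hinge loss can escape this difficulty, because a small loss makes exact inference fast. They had no such guarantee for the undirected model, the large margin Boltzmann machine. In this paper, we give one for all networks of binary labels with pairwise couplings, whatever cycles they contain. A Boltzmann machine with coupling matrix $W$ has at most $\det(I+W^2)$ states of zero loss. A randomized pivoting algorithm, running in expected polynomial time, returns each of them with the same probability, which is at least $1/(2\det(I+W^2))$. The resulting running time is linear in the determinant, and no smaller power is possible under the strong exponential time hypothesis. With $K$ labels and optimal loss $S$, exact inference takes $O(K^S\det(I+4W^2))$ calls to this algorithm. The regularized hinge loss that is minimized in training therefore bounds the logarithm of the inference cost. The proof completes the stability conditions to a piecewise linear system whose solutions carry a conserved mass.

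\medskip\noindent\textbf{Keywords} Structured Prediction $\cdot$ Boltzmann Machines $\cdot$ Exact Inference $\cdot$ Hopfield Networks
\end{abstract}

\section{Introduction}\label{sec:intro}

In structured prediction one learns to map an input $\x$ to a vector $\y\in\{-1,+1\}^K$ of labels that depend on each other. A graphical model expresses the dependencies through couplings between labels, and predicts by optimizing over all $2^K$ states. This optimization is NP-hard. \emph{Conditional random fields} \citep{Lafferty01} and \emph{max-margin Markov networks} \citep{Taskar03} are therefore used either on graphs of small tree-width or with approximate inference, and the second choice can spoil learning \citep{Kulesza07}.

\citet{Miao10} proposed a different way out, in which training itself makes inference cheap. They gave each label its own hinge loss and studied two models, the directed \emph{large margin sigmoid belief network} (LMSBN) and the undirected \emph{large margin Boltzmann machine} (LMBM). For an LMSBN with expected loss $\mathcal L$, their branch-and-bound search finds the exact optimum within $O(K^S)$ states with probability at least $1-\mathcal L/S$, on any acyclic graph.

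That argument needs a topological order. On LMBMs their search took exponential time, and they fell back on a linear programming relaxation. The obstacle is real. An acyclic network has at most one state of zero loss, whereas a network with cycles can have exponentially many, and it is NP-hard to find one. This leaves the question of how much the cycles cost, and whether training controls that cost too.

In this paper, we show that the cost of the cycles is a determinant. Call a state \emph{stable} if its loss is zero, that is, if every label agrees with its local field by a margin of at least one. We prove the following for an arbitrary real coupling matrix $W$ and arbitrary biases.

\begin{enumerate}
\item \emph{Counting} (Theorem~\ref{thm:count}). The number of stable states is at most the sum of the absolute values of the principal minors of $W$. It is also at most $\det(I+W^\top W)$. The first bound is $1$ for acyclic networks and $\det(I+W)$ for positive semidefinite $W$, and it is attained for every nonnegative integer spectrum.
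\item \emph{Sampling} (Theorem~\ref{thm:sample} and Corollary~\ref{cor:stable}). An algorithm with polynomial expected running time returns each stable state with the same probability, at least $1/(2\det(I+W^\top W))$.
\item \emph{Inference} (Theorem~\ref{thm:infer}). If the optimal loss is $S$, an exact minimizer is found with $O(K^S\det(I+4W^\top W))$ calls to the sampler. For acyclic networks a rescaling removes the determinant and leaves the factor $K^S$ of \citet{Miao10}. For LMBMs the logarithm of the determinant is at most a constant times the penalty on label couplings that they already use in training.
\item \emph{Optimality} (Theorems~\ref{thm:seth} and~\ref{thm:eth}). Under the strong exponential time hypothesis, a stable state of an LMBM cannot be found in time $\det(I+W^2)^{1-\eta}$ times a polynomial, for any $\eta>0$. A factor $K^{\Omega(S)}$ is needed even when the determinant is at most $2$.
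\end{enumerate}

The results assume nothing about the graph, the signs of the couplings or the distribution of the biases.

The method is as follows. A stable state is a fixed point of a network with a saturating linear activation. We add two vertical rays to the graph of this activation. They create spurious solutions, but they make the total mass of the solutions independent of the biases, where the mass of a solution is the absolute value of a Jacobian determinant. A stable state has mass one. When the biases are very large, the masses are principal minors, and we sample from them with a determinantal point process. We then move the biases back to their true values and follow one unit of mass as solutions split and merge. The main technical step shows that this random path has polynomial expected length.

Section~\ref{sec:main} defines the models and gives the counting bound, the sampler and the inference algorithm. Section~\ref{sec:related} discusses earlier work, including the tropical geometry from which the conservation of mass comes. Section~\ref{sec:lower} proves the lower bounds.

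\section{Large Margin Networks with Cycles}\label{sec:main}

We treat directed and undirected models together.

\begin{defn}\label{defn:net}
A \emph{large margin network} on $K\ge2$ labels is a pair $(W,\h)$ with $W\in\R^{K\times K}$ and $\h\in\R^K$. The margins and the loss of a state $\y\in\{-1,+1\}^K$ are
\[
z_i(\y)=y_i(W\y+\h)_i,\qquad L(\y)=\sum_{i=1}^K[1-z_i(\y)]_+ ,
\]
where $[s]_+=\max(0,s)$. The state is \emph{stable} if $L(\y)=0$. \emph{Inference} is the problem of finding a minimizer of $L$.
\end{defn}

The network is an LMBM if $W$ is symmetric with zero diagonal. It is an LMSBN if $W$ is strictly lower triangular in some order of the labels. These are the models of \citet{Miao10} for a fixed input $\x$, when every clique contains at most two labels. The input determines $\h$, and it may also affect $W$. The stable states of an LMBM are the memories that the corresponding Hopfield network holds with margin one.

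Write $[n]=\{1,\dots,n\}$, and let $W_{A,B}$ be the submatrix with rows $A$ and columns $B$. The empty matrix has determinant $1$, and we give non-square matrices determinant $0$.

\begin{defn}\label{defn:det}
For a square matrix $W$ with singular values $s_k$, let
\[
\Phi(W)=\sum_A|\det W_{A,A}|,\qquad
\Delta(W)=\det(I+W^\top W)=\prod_k(1+s_k^2).
\]
\end{defn}

We use the following facts, the first of which is the Cauchy--Binet formula:
\begin{equation}\label{eq:facts}
\Delta(W)=\sum_{A,B}(\det W_{A,B})^2,\qquad
\ln\Delta(W)\le\norm W_F^2,\qquad
\Delta(\theta W)\le\theta^{2K}\Delta(W)\quad(\theta\ge1).
\end{equation}
For a positive diagonal matrix $D$ we put $W_D=DWD^{-1}$. A reader interested only in LMBMs can take $D=I$ throughout.

\subsection{Counting Bound}\label{sec:count}

Stable states can appear and disappear as the biases move, so we embed them in a larger set of solutions that behaves better.

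\begin{defn}\label{defn:system}
For $r>0$, the curve $\Gamma_r$ in the $(u,v)$-plane consists of two \emph{corners} $\pm(r,r)$ and five open \emph{pieces}
\[
\pU_\sigma=\{u=\sigma r,\ \sigma v>r\},\qquad
\pV_\sigma=\{v=\sigma r,\ \sigma u>r\},\qquad
\pI=\{u=v,\ |u|<r\},
\]
where $\sigma=\pm1$. Given $M\in\R^{n\times n}$, $c\in\R^n$ and $r\in\R_{>0}^n$, a \emph{solution} of the \emph{completed system} $(M,c,r)$ is a vector $u\in\R^n$ such that
\[
(u_j,v_j)\in\Gamma_{r_j}\quad\text{for all }j,\qquad\text{where } v=Mu+c .
\]
A solution is \emph{regular} if no pair is at a corner. Its \emph{type} is then the list of the $n$ pieces. Let $\rho_j$ be the gradient of the function that is constant on the $j$th piece: $du_j$ on $\pU_\pm$, $dv_j$ on $\pV_\pm$, and $du_j-dv_j$ on $\pI$. The \emph{mass} of the type, and of the solution, is $|\det(\rho_1,\dots,\rho_n)|$.
\end{defn}

The corners and the pieces $\pU_\pm$ and $\pI$ form the graph of $u=\clip_r(v)$, the nearest point to $v$ in $[-r,r]$. The pieces $\pV_\pm$ are the two added rays. With them, the curve is symmetric in $u$ and $v$, and the three directions that leave a corner,
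\begin{equation}\label{eq:dirs}
\sigma(0,1),\qquad \sigma(1,0),\qquad -\sigma(1,1),
\end{equation}
sum to zero. A type of positive mass has at most one solution. A type that uses only the pieces $\pU_\pm$ has mass one.

We now move the biases. Fix $g\in\R^n$ and let $v=Mu+c+tg$, with \emph{time} $t>0$. The linear equations of a type of positive mass have a unique solution, which is affine in $t$. It satisfies the strict inequalities of the type on an open interval of times. If this interval is not empty, we call the resulting segment of points $(u,t)$ an \emph{arc}. There are at most $5^n$ arcs. A \emph{vertex} is a solution $(u,t)$, with $t>0$, that is not regular. Every endpoint of an arc at a finite positive time is a vertex.

A \emph{face} $F$ is a product of $n$ pieces or corners, one from each curve. Let $H_F$ be the affine hull of its image under $(u,v)\mapsto v-Mu-c$. We call $g$ \emph{generic} if two conditions hold for every face $F$ that has a corner: $g\notin H_F-H_F$, and $g\notin\operatorname{span}H_F$ whenever $\dim H_F\le n-2$. Such a face has dimension at most $n-1$, so these conditions exclude only finitely many proper subspaces.

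\begin{lem}\label{lem:flow}
Let $g$ be generic.
\begin{enumerate}
\item[(a)] There are finitely many vertices, and each has exactly one pair at a corner. At each vertex, the arcs that leave toward larger $t$ and those that leave toward smaller $t$ have the same total mass.
\item[(b)] The arcs on which $t$ is unbounded correspond one-to-one to the sets $X\subseteq[n]$ with $\det M_{X,X}\ne0$. The arc of $X$ uses pieces $\pV_\pm$ on $X$ and $\pU_\pm$ off $X$, and has mass $|\det M_{X,X}|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If a vertex lies in the face $F$, then $tg\in H_F$, so genericity forces $\dim H_F=n-1$. Hence $F$ has exactly one corner, say $\sigma(r_i,r_i)$ in position $i$, and the map $(u,v)\mapsto v-Mu-c$ is injective on the affine hull of $F$. The line through $g$ meets $H_F$ transversally. So $F$ contains only one vertex, and the $n+1$ gradients $\rho_j$ $(j\ne i)$, $du_i$, $dv_i$, now taken with respect to $(u,t)$, are linearly independent. For linear forms $\omega,\omega'$ on $\R^{n+1}$ write
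\begin{equation}\label{eq:bracket}
[\omega,\omega']=\det\big((\rho_j)_{j\ne i},\,\omega,\,\omega'\big),
\end{equation}
and put $J=|[du_i,dv_i]|>0$.

Near the vertex, the conditions for $j\ne i$ define a plane on which $(u_i,v_i)$ are coordinates. On this plane $dt=p\,du_i+q\,dv_i$ for some $p,q$. The nearby solutions form three segments, in the directions \eqref{eq:dirs}. Along them $t$ changes at the rates $\sigma q$, $\sigma p$ and $-\sigma(p+q)$. Their masses are
\[
m_\pU=|[du_i,dt]|=|q|J,\qquad m_\pV=|[dv_i,dt]|=|p|J,\qquad m_\pI=|[du_i-dv_i,dt]|=|p+q|J .
\]
The rates sum to zero, and each mass is $J$ times the absolute value of the rate. A segment of rate zero has mass zero and is not an arc. This proves (a).

(b) The velocity $(\dot u,\dot v)$ of an arc satisfies $\dot v-M\dot u=g$. No pair $(\dot u_j,\dot v_j)$ vanishes, since otherwise $g\in H_F-H_F$ for a face with a corner in position $j$. An unbounded arc therefore cannot use the bounded piece $\pI$. If $X$ is the set of positions where it uses $\pV_\pm$, then
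\[
\dot v_j=0\quad(j\in X),\qquad \dot u_j=0\quad(j\notin X).
\]
These equations have determinant $\pm\det M_{X,X}$, whose absolute value is the mass. So $X$ determines the velocity. The sign of the $j$th piece must be the sign of the nonzero entry of $(\dot u_j,\dot v_j)$, so $X$ determines the arc. Conversely, if $\det M_{X,X}\neq0$, the equations define a velocity, and again no pair vanishes. The type with the corresponding signs satisfies its inequalities for all large $t$.
\end{proof}

We need the consequence of this lemma in a form that allows extra linear equations and assumes no genericity.

\begin{lem}\label{lem:mass}
The regular solutions of any completed system $(M,c,r)$ have total mass at most $\Phi(M)$.

More generally, let $u_1,v_1,\dots,u_n,v_n$ and $\phi_1,\dots,\phi_k$ be affine functions on $\R^{n+k}$. Sum over the points at which all $\phi_l$ vanish and every $(u_j,v_j)$ lies on an open piece of $\Gamma_{r_j}$. Then
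\begin{equation}\label{eq:mass}
\sum\big|\det(\rho_1,\dots,\rho_n,d\phi_1,\dots,d\phi_k)\big|
\le\sum_{X\subseteq[n]}\big|\det\big((dv_j)_{j\in X},(du_j)_{j\notin X},d\phi_1,\dots,d\phi_k\big)\big| .
\end{equation}
\end{lem}

\begin{proof}
Choose a generic $g$. By Lemma~\ref{lem:flow}, the arcs present at time $t$ have total mass $\Phi(M)$ for all but finitely many $t>0$. A regular solution of positive mass at $t=0$ continues to an arc that is present at all small times, and distinct solutions give distinct arcs. This proves the first claim.

If the right side of \eqref{eq:mass} is zero, so is every term on the left, by multilinearity. Otherwise choose $X$ with a nonzero term and exchange $u_j$ with $v_j$ for $j\in X$. By the symmetry of the curves, neither side changes. Now $(u,\phi)$ is a system of affine coordinates, and passing to it multiplies all the determinants by the same nonzero factor. On the subspace $\phi=0$ we have $v=Mu+c$ for some $M$ and $c$, and \eqref{eq:mass} becomes the first claim.
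\end{proof}

\begin{thm}\label{thm:count}
For every $W$, every $\h$ and every positive diagonal $D$, the number of stable states of $(W,\h)$ is at most
\[
\min\{\Phi(W),\ \Delta(W_D)\}.
\]
In particular, an LMBM has at most $\det(I+W^2)$ stable states.
\end{thm}

\begin{proof}
Let $\theta>1$. If $\y$ is stable, then $u=\y$ is a regular solution of $(\theta W,\theta\h,\mathbf 1)$, of type $(\pU_{y_1},\dots,\pU_{y_K})$ and mass one. By Lemma~\ref{lem:mass} there are at most $\Phi(\theta W)$ stable states. Letting $\theta\to1$ gives the first bound.

For the second bound, take two copies of the labels and let each copy receive its field from the other:
\begin{equation}\label{eq:double}
\widetilde W=\begin{pmatrix}0&W\\W&0\end{pmatrix}.
\end{equation}
If $\y$ is stable for $(W,\h)$, then $(\y,\y)$ is stable for $(\widetilde W,(\h,\h))$. Principal minors do not change under diagonal similarity. By the Cauchy--Schwarz inequality and \eqref{eq:facts},
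\begin{equation}\label{eq:phidouble}
\Phi(\widetilde W)=\Phi(\widetilde{W_D})=\sum_{A,B}|\det (W_D)_{A,B}|\,|\det (W_D)_{B,A}|\le\Delta(W_D).
\end{equation}
The first bound, applied to $\widetilde W$, completes the proof.
\end{proof}

For an LMSBN every nonempty principal minor vanishes, so $\Phi(W)=1$. For positive semidefinite $W$ we have $\Phi(W)=\det(I+W)$. As an example, the Hebbian matrix $W=\frac1K\sum_{l=1}^p\y^l(\y^l)^\top$ has rank at most $p$ and trace $p$. It therefore has at most $\det(I+W/\gamma)\le(1+1/\gamma)^p$ states with all margins at least $\gamma$. This holds for arbitrary patterns, arbitrary biases and any number of neurons. Deleting the diagonal only lowers the margins, so the same bound holds after the deletion.

Lemma~\ref{lem:mass} also applies to smooth activations. We record the case of the mean field equations of a Boltzmann machine, which is not needed later.

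\begin{cor}\label{cor:mf}
For every $W$ and $\h$,
\[
\sum_{\mu:\ \mu=\tanh(W\mu+\h)}\big|\det\big(I-\diag(1-\mu_i^2)\,W\big)\big|\le\Phi(W).
\]
\end{cor}

\begin{proof}
Given $q$, define $r_k>0$ by $\tanh'(r_k)=(k-\frac12)/q$ for $k\in[q]$, and let $\psi_q=\frac1q\sum_k\clip_{r_k}$. Then $\psi_q(0)=0$ and $|\psi_q'-\tanh'|\le1/q$ away from the points $\pm r_k$. Choose $\h^q\to\h$ outside the null set $\{f-W\psi_q(f):\ f_i=\pm r_k\text{ for some }i,k\}$.

Fix finitely many solutions $\mu$ with nonzero determinant. Each field $f=W\mu+\h$ is a nondegenerate zero of $f-W\tanh f-\h$. By the stability of the Brouwer degree, $f-W\psi_q(f)-\h^q$ has zeros $f^q\to f$. The numbers $u_{ik}=\clip_{r_k}(f^q_i)$ form a regular solution of the completed system with $M_{ik,jl}=W_{ij}/q$, $c_{ik}=h^q_i$ and radii $r_k$. For large $q$, distinct $\mu$ give distinct solutions. By the identity $\det(I-PQ)=\det(I-QP)$, the mass is $|\det(I-\diag(\psi_q'(f^q_i))W)|$. A principal minor of $M$ vanishes if it uses two copies of the same label, so $\Phi(M)=\Phi(W)$. Apply Lemma~\ref{lem:mass} and let $q\to\infty$.
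\end{proof}

\subsection{Sampling Algorithm}\label{sec:sample}

Lemma~\ref{lem:flow} describes a flow from $t=\infty$ to $t=0$. Algorithm~\ref{alg:sample} follows a random unit of this flow in the doubled network \eqref{eq:double}. We count arithmetic operations, comparisons and uniform random numbers at unit cost, and return to bit complexity in Remark~\ref{rem:bits}. The largest absolute row sum of $M$ is written $\norm M_\infty$.

\begin{algorithm}[ht]
\caption{The random pivoting algorithm}\label{alg:sample}
\begin{algorithmic}[1]
\REQUIRE $W$, $\h$, a positive diagonal matrix $D$, and $0<\varepsilon\le1$
\ENSURE a state with all margins at least $1+\varepsilon$, or FAIL
\STATE $n=2K$,\ $M=\widetilde{W_D}$,\ $c=(D\h,D\h)$,\ $r=(D\mathbf 1,D\mathbf 1)$,\ $Z=\Delta(W_D)$
\STATE draw $X\subseteq[n]$ with probability $|\det M_{X,X}|/Z$; with the remaining probability return FAIL
\STATE draw $a,b$ independently and uniformly from $[-1,1]^n$
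\STATE $g=b-Ma$,\ $t_0=\varepsilon\min_jr_j/(2+2\norm M_\infty)$
\STATE start on the unbounded arc of $X$
\WHILE{the lower endpoint of the current arc has $t\ge t_0$}
\STATE \emph{pivot}: move to an arc that leaves this vertex toward smaller $t$, chosen with probability proportional to its mass
\ENDWHILE
\IF{the current type is $(\pU_{y_1},\dots,\pU_{y_K},\pU_{y_1},\dots,\pU_{y_K})$ and $\min_iz_i(\y)\ge1+\varepsilon$}
\STATE \textbf{return} $\y$
\ENDIF
\STATE \textbf{return} FAIL
\end{algorithmic}
\end{algorithm}

The vector $g$ has a density, so it is generic with probability one. Given $g$, consider the walk continued all the way to $t=0$. It traverses each unbounded arc with probability equal to the mass divided by $Z$. By Lemma~\ref{lem:flow}(a) and induction over the vertices in order of decreasing time,
\begin{equation}\label{eq:visit}
\Pr(\text{the walk traverses a given arc}\mid g)=\frac{\text{mass of the arc}}{Z}
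\end{equation}
for every arc. It remains to implement line 2 and to bound the number of pivots. For the second task we need the sums of almost principal minors
\[
\Phi_{ij}(M)=\sum_{X\subseteq[n]\setminus\{i,j\}}|\det M_{X\cup\{i\},X\cup\{j\}}|\qquad(i\ne j).
\]

\begin{lem}\label{lem:start}
In Algorithm~\ref{alg:sample}, $\Phi(M)\le Z$ and $\Phi_{ij}(M)\le Z$ for all $i\ne j$. Line 2 can be carried out by computing $O(K)$ determinants.
\end{lem}

\begin{proof}
The first inequality is \eqref{eq:phidouble}. Write a subset of $[n]$ as a pair of subsets of $[K]$. The minor of $M$ with rows $(R_1,R_2)$ and columns $(C_1,C_2)$ is $\pm\det(W_D)_{R_1,C_2}\det(W_D)_{R_2,C_1}$. When the rows are $X\cup\{i\}$ and the columns are $X\cup\{j\}$, each of the pairs $(R_1,C_2)$ and $(R_2,C_1)$ determines $X$. The Cauchy--Schwarz inequality and \eqref{eq:facts} then give $\Phi_{ij}(M)\le Z$.

For line 2, let
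\[
Q=\begin{pmatrix}0&W_D\\-W_D^\top&0\end{pmatrix}.
\]
Its principal minor on $(A,B)$ is $(\det(W_D)_{A,B})^2$, and these minors sum to $Z$. For disjoint sets $X_0$ and $X_1$, the sum of the principal minors over $X_0\subseteq X\subseteq X_0\cup X_1$ is a single determinant: restrict $Q$ to $X_0\cup X_1$ and add $1$ to the diagonal entries in $X_1$. So we can decide the indices one at a time and draw $(A,B)$ with probability $(\det(W_D)_{A,B})^2/Z$. Next exchange $A$ and $B$ with probability $\frac12$. The pair $(A,B)$ now has probability $(p^2+q^2)/(2Z)$, where $p=\det(W_D)_{A,B}$ and $q=\det(W_D)_{B,A}$. Accept it with probability $2|pq|/(p^2+q^2)$.
\end{proof}

There may be exponentially many vertices, and a bound on the total mass does not limit their number, since masses can be tiny. The next lemma shows that the walk nevertheless meets few of them. The reason for the choice $g=b-Ma$ is that it moves each curve independently in both directions of its plane.

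\begin{lem}\label{lem:pivots}
Run lines 2--7 on any completed system $(M,c,r)$ with $\Phi(M)\le Z$ and $\Phi_{ij}(M)\le Z$ for all $i\ne j$. Let $R=\max_j(r_j+|c_j|)$, $t_1=10^nn(n+1)R$ and $\Lambda=\ln(t_1/t_0)$. The expected number of pivots is at most $1+(2n)^{3/2}\sqrt\Lambda$.
\end{lem}

\begin{proof}
Substitute $\xi=u-ta$. This change of variables has determinant one, and it gives
\[
u_j=\xi_j+ta_j,\qquad v_j=(M\xi+c)_j+tb_j .
\]
The $j$th condition now involves only the random numbers $a_j$ and $b_j$. In the coordinates $(\xi,t)$ the gradients are $du_j=(e_j,a_j)$ and $dv_j=(M_j,b_j)$, where $e_j$ and $M_j$ are the $j$th rows of $I$ and $M$.

\emph{Pivots with $t_0\le t\le t_1$.} By \eqref{eq:visit}, a vertex is visited with probability $(m_\pU+m_\pV+m_\pI)/(2Z)\le(m_\pU+m_\pV)/Z$. Fix $i$ and $\sigma$, and let $Y$ be the sum of $m_\pU+m_\pV$ over the vertices in this time range whose $i$th pair is $\sigma(r_i,r_i)$. We show that
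\begin{equation}\label{eq:goal}
\E Y\le Z\sqrt{2n\Lambda}.
\end{equation}
Summing over the $2n$ choices of $(i,\sigma)$ then bounds the expected number of these pivots by $(2n)^{3/2}\sqrt\Lambda$.

Condition on $a_j,b_j$ for all $j\ne i$, and put
\[
\alpha=\sigma r_i-\xi_i,\qquad\beta=\sigma r_i-(M\xi+c)_i .
\]
Let $\Sigma$ be the set of points $(\xi,t)$ with $t_0\le t\le t_1$ and $|\alpha|,|\beta|\le t$ at which every pair $j\ne i$ lies on an open piece and the gradients $\rho_j$ $(j\ne i)$ are independent. This set does not depend on $a_i$ or $b_i$. It is a finite disjoint union of convex subsets of two-dimensional planes. On each plane, normalize the area measure $\nu$ so that a map $(\phi,\psi)$ into $\R^2$ has Jacobian $|[d\phi,d\psi]|$, with the bracket \eqref{eq:bracket}. Define functions on $\Sigma$ by
\[
m_\pU=|[d\alpha,dt]|,\qquad m_\pV=|[d\beta,dt]|,\qquad
J=\Big|\Big[d\alpha-\frac\alpha t\,dt,\ d\beta-\frac\beta t\,dt\Big]\Big| .
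\]
For generic $g$, the vertices counted by $Y$ are the preimages of $(a_i,b_i)$ under the map $\pi=(\alpha/t,\beta/t)$ on $\Sigma$. At these points the three functions agree with the quantities of the same names in Lemma~\ref{lem:flow}. The map $\pi$ has Jacobian $J/t^2$, and $(a_i,b_i)$ has density $\frac14$. The area formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\E Y=\frac14\int_\Sigma\frac{(m_\pU+m_\pV)J}{t^2}\,d\nu
\le\frac14\left(\int_\Sigma\frac{(m_\pU+m_\pV)^2}{t^2}\,d\nu\right)^{1/2}\left(\int_\Sigma\frac{J^2}{t^2}\,d\nu\right)^{1/2}.
\end{equation}
We bound both integrals by using the area formula again, followed by Lemma~\ref{lem:mass} with the $n-1$ pairs $j\ne i$ and two extra equations.

The map $(\alpha,t)$ has Jacobian $m_\pU$. By \eqref{eq:mass}, the sum of $m_\pU$ over the points with prescribed values of $\alpha$ and $t$ is at most $\sum_{X\not\ni i}|\det M_{X,X}|$. In the same way, the sum of $m_\pV$ over the points with prescribed $\beta$ and $t$ is at most $\sum_{X\ni i}|\det M_{X,X}|$. Since $\alpha$ and $\beta$ lie in $[-t,t]$,
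\begin{equation}\label{eq:first}
\int_\Sigma\frac{(m_\pU+m_\pV)^2}{t^2}\,d\nu\le2\int_\Sigma\frac{m_\pU^2+m_\pV^2}{t^2}\,d\nu\le2\Phi(M)\int_{t_0}^{t_1}\frac{2t}{t^2}\,dt\le4\Lambda Z .
\end{equation}

The last integral in \eqref{eq:cs} is the integral over $(a_i,b_i)\in[-1,1]^2$ of the sum of $J$ over $\pi^{-1}(a_i,b_i)$. Apply \eqref{eq:mass} with the extra equations $u_i=\sigma r_i$ and $v_i=\sigma r_i$. It bounds this sum by
\[
\sum_{X\subseteq[n]\setminus\{i\}}\big|\det\big((dv_j)_{j\in X},(du_j)_{j\notin X\cup\{i\}},du_i,dv_i\big)\big| .
\]
Expand each determinant along the column of $t$, whose entries lie in $[-1,1]$. Deleting the row $du_i$ or $dv_i$ leaves the principal minor of $M$ on $X\cup\{i\}$ or on $X$, up to sign. These terms contribute at most $\Phi(M)$ in all. Deleting the row of $j\ne i$ leaves $\pm\det M_{X'\cup\{i\},X'\cup\{j\}}$ with $X'=X\setminus\{j\}$, and each $X'$ occurs twice. So the sum is at most $\Phi(M)+2\sum_{j\ne i}\Phi_{ij}(M)\le2nZ$, and
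\begin{equation}\label{eq:second}
\int_\Sigma\frac{J^2}{t^2}\,d\nu\le8nZ .
\end{equation}
Equations \eqref{eq:cs}--\eqref{eq:second} prove \eqref{eq:goal}.

\emph{Pivots with $t>t_1$.} These occur only if the starting arc ends above $t_1$. Fix $X$ with $m=|\det M_{X,X}|>0$, and write its arc as $\xi=\xi^0+t\xi^1$. For each $i$, one of $u_i,v_i$ is constant along the arc. Write the other as $p_i+tq_i$. The arc is present at all times $t\ge t_1$ unless $t_1|q_i|\le|p_i|+r_i$ for some $i$.

The vector $\xi^1$ is determined by $(a_j)_{j\notin X}$ and $(b_j)_{j\in X}$. We have $q_i=\xi^1_i+a_i$ for $i\in X$ and $q_i=M_i\xi^1+b_i$ for $i\notin X$. In both cases the last term is uniform and independent of $\xi^1$. So $\Pr(|q_i|\le s)\le s$ for every $s>0$.

Let $G$ have the rows $M_j$ for $j\in X$ and $e_j$ for $j\notin X$. Then $|\det G|=m$, and the entries of $G\xi^0$ are at most $R$ in absolute value, whatever the signs of the pieces. Let $\ell=e_i$ if $i\in X$ and $\ell=M_i$ otherwise, so that $p_i$ is $\ell\xi^0$ or $\ell\xi^0+c_i$. By Cramer's rule, $m|(\ell G^{-1})_j|$ is the absolute determinant of $G$ with row $j$ replaced by $\ell$. This is a term of $\Phi(M)$ if $j=i$ and a term of $\Phi_{ij}(M)$ otherwise, so it is at most $Z$. Since also $m\le Z$, we get $|p_i|+r_i\le(n+1)RZ/m$.

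The arc of $X$ therefore ends above $t_1$ with probability at most $n(n+1)RZ/(mt_1)=10^{-n}Z/m$. The set $X$ is drawn with probability $m/Z$, independently of $a$ and $b$. Summing over at most $2^n$ sets shows that some pivot has $t>t_1$ with probability at most $5^{-n}$. No walk makes more than $5^n$ pivots, so these pivots contribute at most $1$ to the expectation.
\end{proof}

From now on, $\kappa\ge2$ is an upper bound on all of $|W_{ij}|$, $|h_i|$, $D_{ii}$ and $1/D_{ii}$.

\begin{thm}\label{thm:sample}
Algorithm~\ref{alg:sample} returns each state with $\min_iz_i(\y)\ge1+\varepsilon$ with probability exactly $1/\Delta(W_D)$, and it returns no other state. The expected number of pivots is
\[
O\Big(K^{3/2}\sqrt{K+\log(\kappa/\varepsilon)}\Big).
\]
Each pivot takes $O(K^3)$ operations, and the start takes $O(K^4)$.
\end{thm}

\begin{proof}
Let $\y$ be such a state and let $u=(D\y,D\y)$. Suppose that position $j$ is a copy of label $i$. Since $|g_j|\le1+\norm M_\infty$,
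\[
y_iv_j=r_jz_i(\y)+ty_ig_j\ge(1+\varepsilon/2)\,r_j\qquad\text{for }0<t\le t_0 .
\]
So the type of $(\y,\y)$ has an arc of mass one that is present throughout $(0,t_0]$. The algorithm returns $\y$ exactly when the walk enters this arc, which by \eqref{eq:visit} has probability $1/Z$. The bound on pivots follows from Lemmas~\ref{lem:start} and~\ref{lem:pivots}, because $\Lambda=O(K+\log(\kappa/\varepsilon))$. A pivot solves at most three linear systems and compares the times at which their inequalities become tight.
\end{proof}

\begin{cor}\label{cor:stable}
There is an algorithm with expected running time polynomial in $K$ and $\log\kappa$ that returns a stable state or FAIL, and returns all stable states with the same probability, which is at least $1/(2\Delta(W_D))$.
\end{cor}

\begin{proof}
Run Algorithm~\ref{alg:sample} on $((1+\varepsilon)W,(1+\varepsilon)\h)$ with $\varepsilon=1/(4K)$. By \eqref{eq:facts}, the determinant grows by a factor of at most $e^{1/2}<2$.
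\end{proof}

If an LMBM has a stable state, we thus obtain an exactly uniform one after at most $2\det(I+W^2)$ calls on average. With $O(K\det(I+W^2))$ calls we list all of them with high probability.

\begin{rem}\label{rem:psd}
For positive semidefinite $W$ the doubling is unnecessary. Take $(M,c,r)=(W,\h,\mathbf 1)$ and $Z=\det(I+W)$. The principal minors are nonnegative, so line 2 can be done as in Lemma~\ref{lem:start}. The inequality $2|\det W_{A,B}|\le\det W_{A,A}+\det W_{B,B}$ gives $\Phi_{ij}(W)\le Z$. Each state with margins at least $1+\varepsilon$ is then returned with probability exactly $1/\det(I+W)$.
\end{rem}

\begin{rem}\label{rem:bits}
For rational input the expected bit complexity is also polynomial. The masses are rational determinants. Each inequality of an arc has the form $p+tq>0$, with $p$ rational and $q$ a rational linear function of $(a,b)$. If we compare reciprocals of times, every test on $(a,b)$ is therefore the sign of one of $2^{O(n)}$ rational affine functions. We generate the binary digits of $a$ and $b$ on demand. After $k$ digits of each entry, all these signs are determined except with probability $2^{O(n)-k}$. Since no walk has more than $5^n$ pivots, the digits beyond the first $O(n)$ add only a polynomial to the expected cost.
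\end{rem}

\subsection{Inference Algorithm}\label{sec:infer}

A trained model seldom has loss exactly zero. To reach a state of small positive loss, we perturb the biases at random so that the state has a good chance of becoming stable. Put
\[
\Delta_*=\Delta(2W_D),
\]
which is $\det(I+4W^2)$ for an LMBM with $D=I$. Algorithm~\ref{alg:infer} keeps the best loss found so far as an upper bound, and uses it to decide when to stop. We call one pass through its loop a \emph{trial}.

\begin{algorithm}[ht]
\caption{Exact inference for large margin networks}\label{alg:infer}
\begin{algorithmic}[1]
\REQUIRE $W$, $\h$, $D$, and $0<\delta<1$
\ENSURE $\hat\y$
\STATE $\hat\y=\mathbf 1$,\ $k=0$,\ $\Omega=(K+2)\kappa$,\ $\theta=2+1/(2K)$
\WHILE{$k<5\Delta_*K^{L(\hat\y)}\ln(1/\delta)$}
\STATE draw $\zeta_1,\dots,\zeta_K$ independently: $\zeta_i$ is $\Omega$ or $-\Omega$ with probability $1/(K+1)$ each, and is otherwise uniform on $[-\frac12,\frac12]$
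\STATE run Algorithm~\ref{alg:sample} on $(\theta W,\theta(\h+\zeta))$ with $D$ and $\varepsilon=1/(8K)$
\IF{it returns a state $\y$ with $L(\y)<L(\hat\y)$}
\STATE $\hat\y=\y$
\ENDIF
\STATE $k=k+1$
\ENDWHILE
\STATE \textbf{return} $\hat\y$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:trial}
A trial produces any given state $\y$ with probability at least $K^{-L(\y)}/(5\Delta_*)$. Consequently
\begin{equation}\label{eq:kraft}
\sum_{\y\in\{-1,+1\}^K}K^{-L(\y)}\le5\Delta_* .
\end{equation}
\end{lem}

\begin{proof}
Let $\ell_i=\min\{1,[1-z_i(\y)]_+\}$. The inequality $z_i(\y)+y_i\zeta_i\ge\frac12$ holds when $y_i\zeta_i=\Omega$. When $\zeta_i$ is uniform, it holds with probability $1-\ell_i$. Its probability is therefore at least
\[
\frac{1+(K-1)(1-\ell_i)}{K+1}=\frac{(1-\ell_i)K+\ell_i}{K+1}\ge\frac K{K+1}\,K^{-\ell_i},
\]
by the weighted arithmetic-geometric mean inequality. All $K$ inequalities hold together with probability at least $e^{-1}K^{-L(\y)}$. In that event the margins of $\y$ in the network of line 4 are at least $\theta/2=1+2\varepsilon$. By Theorem~\ref{thm:sample} and \eqref{eq:facts}, $\y$ is then returned with probability $1/\Delta(\theta W_D)\ge e^{-1/2}/\Delta_*$. Finally $e^{3/2}<5$. Summing over $\y$ gives \eqref{eq:kraft}.
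\end{proof}

The spare margin $\varepsilon$ in this proof allows $\zeta$ to be rounded to $O(\log K)$ binary places, so Remark~\ref{rem:bits} applies to the trials as well.

\begin{thm}\label{thm:infer}
Let $L^*=\min_\y L(\y)$. Algorithm~\ref{alg:infer} returns an exact minimizer of $L$ with probability at least $1-\delta$. Its expected number of trials is at most
\[
1+5\big(1+\ln(1/\delta)\big)\,\Delta_*K^{L^*},
\]
and its expected running time is at most this number times a polynomial in $K$ and $\log\kappa$.

Suppose that $(\x,\y)$ is drawn from a data distribution $\mathcal D$ on which the model has expected loss $\mathcal L$. Then for every $S>0$, with probability at least $1-\mathcal L/S$ over the data, the same bounds hold with $K^S$ in place of $K^{L^*}$.
\end{thm}

\begin{proof}
Let $p=K^{-L^*}/(5\Delta_*)$ and $k_0=\lceil\ln(1/\delta)/p\rceil$. In an infinite sequence of independent trials, let $T$ be the first that produces a minimizer. By Lemma~\ref{lem:trial}, $\E T\le1/p$ and $\Pr(T>k_0)\le\delta$. The algorithm makes at least $k_0$ trials, because $L(\hat\y)\ge L^*$, and it makes at most $\max(T,k_0)$. This gives the success probability and the bound on the number of trials. That number is a stopping time, so the bound on the running time follows from Theorem~\ref{thm:sample} and Wald's identity. For the last claim, $L^*$ is at most the loss of the true labels, and Markov's inequality applies.
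\end{proof}

For an LMSBN, order the labels so that $W$ is strictly lower triangular. Take $D_{ii}=\omega^{-i}$ with $\omega=4K\max(1,\max_{ij}|W_{ij}|)$. Then $\norm{2W_D}_F^2\le\frac14$, so $\Delta_*<2$, while $\log\kappa$ remains polynomial. Up to a polynomial factor, Theorem~\ref{thm:infer} thus contains the guarantee of \citet{Miao10} for pairwise directed models.

For an LMBM whose couplings do not depend on $\x$, let $\mathbf w_{\mathcal C'}$ be the vector of weights between labels. Each weight appears twice in $W$, so \eqref{eq:facts} gives
\[
\E_{\mathcal D}\ln\big(\Delta_*K^{L^*}\big)\le\mathcal L\ln K+8\norm{\mathbf w_{\mathcal C'}}_2^2 .
\]
\citet{Miao10} train LMBMs by minimizing the hinge loss with an extra penalty on exactly $\norm{\mathbf w_{\mathcal C'}}_2^2$, which they introduce for the sake of generalization. Up to the weights given to its two terms, this convex objective is a bound on the logarithm of the cost of exact inference. The determinant can be much smaller than this bound suggests, because a large eigenvalue $\lambda$ adds only $\ln(1+4\lambda^2)$ to its logarithm.

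Lemma~\ref{lem:trial} also gives list prediction. By \eqref{eq:kraft}, at most $N=5\Delta_*K^S$ states have loss at most $S$. By a union bound, $\lceil N\ln(N/\delta)\rceil$ trials find all of them with probability at least $1-\delta$. This set contains the true labels with probability at least $1-\mathcal L/S$. It also contains the most probable state of the Boltzmann distribution whenever that state has loss at most $S$, so the same trials then solve MAP inference exactly.

\section{Related Models}\label{sec:related}

Several lines of work explain why inference is often easier than its worst case. \citet{Meshi16} show that max-margin training encourages linear programming relaxations to be tight, and that tightness generalizes to test data. \citet{Lang18} prove that relaxations are exact for ferromagnetic Potts models whose optimum survives multiplicative perturbations of all the weights. That condition is global, whereas the margins used here can be read off from a labeled example.

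The closest earlier result for such local margins is due to \citet{Bilu13}. Consider the cuts of a weighted graph on $K$ vertices in which, at every vertex, the cut weight exceeds the uncut weight by an $\alpha$ fraction of the degree. Suppose that no edge carries more than $C/K$ of the degree of an endpoint. They show by random sampling that there are $K^{O(C^2/\alpha^2)}$ such cuts, and they find them in that time. These cuts are the stable states of a network whose matrix is diagonally similar to $-\hat A/\alpha$, where $\hat A$ is the normalized adjacency matrix. Theorem~\ref{thm:count} and Corollary~\ref{cor:stable} replace their bound by $\det(I+\hat A^2/\alpha^2)$, for every graph. Under their density assumption $\norm{\hat A}_F^2\le C$, so the determinant is bounded independently of $K$.

Spectral algorithms need no margin. \citet{Allemand01} maximize a positive semidefinite quadratic form of rank $k$ over the cube in time $K^{O(k)}$. Following \citet{Barak11} and others, \citet{Anderson25} approximate the maximum for a matrix of norm one within $O(\varepsilon K)$, in time $(1/\varepsilon)^{O(k)}$ times a polynomial, where $k$ eigenvalues exceed $\varepsilon$. \citet{Koehler22} sample from Ising models with $k$ large positive eigenvalues in time $(K\norm W)^{O(k+1)}$, times a factor exponential in the sum of the magnitudes of the negative eigenvalues. These methods are approximate or pay a power of $K$ for each large eigenvalue. Ours is exact and pays $1+4\lambda^2$ for each eigenvalue $\lambda$, but it needs a small loss. It also pays for the small eigenvalues, which the approximate methods can partly ignore, so neither kind of guarantee contains the other.

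Stable states have mostly been counted for random couplings, by moment methods or the Kac--Rice formula \citep{Wainrib13,Dandi23}. For a fixed network, \citet{Aracena08} bounds the number of fixed points exponentially in the size of a feedback vertex set, which gives little on dense graphs. For threshold-linear networks the signs of the Jacobian determinants at the fixed points sum to one \citep[see][]{Curto19}. Lemma~\ref{lem:mass} and Corollary~\ref{cor:mf} control the sum of the absolute values of such determinants.

The conservation of mass comes from tropical geometry. Each $\Gamma_r$ is a tropical curve whose Newton polygon is a square. Lemma~\ref{lem:flow}(a) is the balancing condition, and Lemma~\ref{lem:mass} is a case, with real exponents, of the tropical form of Bernstein's theorem \citep{Bernstein75,Huber95,Maclagan15}. We gave direct proofs because the algorithm uses their details. \citet{McKelvey97} applied Bernstein's theorem to count totally mixed Nash equilibria. \citet{Malajovich17} and \citet{Jensen16} enumerate mixed cells by following tropical curves, and the former bounds the work by mixed volumes for integer exponents. A homotopy that ends at a uniformly random root appears, for complex polynomials, in \citet{Beltran11}. Counting pivots by integrating over random data goes back to the analysis of the shadow vertex method \citep{Borgwardt82,Spielman04}. The sampling in Lemma~\ref{lem:start} is the usual chain rule for determinantal point processes \citep{Kulesza12}. What we add is the completion that turns stable states into solutions of mass one, the doubling that yields $\Delta$ and a tractable start, and the analysis of the resulting inference algorithm.

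\section{Lower Bounds}\label{sec:lower}

We now test the bounds on explicit families of networks. The first family shows that the bound $\Phi(W)$ is attained.

\begin{rem}\label{rem:sharp}
Let $W$ be the all-ones matrix of order $m$, whose only nonzero eigenvalue is $m$, and let $h_i=m+1-2i$. If exactly the first $k$ labels are $+1$, the field of label $i$ is $2(k-i)+1$. So these states are stable for $k=0,\dots,m$, and there are $m+1=\det(I+W)$ of them. Direct sums attain $\det(I+W)$ for every list of positive integers as the nonzero eigenvalues.
\end{rem}

The next two results concern LMBMs with rational weights. We use the exponential time hypothesis (ETH) and its strong form (SETH) of \citet{Impagliazzo01}, both for bounded-error randomized algorithms. SETH implies that, for every $\eta>0$, satisfiability of CNF formulas in $N$ variables cannot be decided in time $2^{(1-\eta)N}$ times a polynomial. The first reduction uses the familiar device of replacing a variable by a mean field block \citep[see, for example,][]{Galanis26}.

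\begin{thm}\label{thm:seth}
From a CNF formula in $N$ variables one can construct in polynomial time an LMBM with $\det(I+W^2)\le e^22^N$ whose stable states correspond one-to-one to the satisfying assignments.

Hence the bound $\det(I+W^2)$ in Theorem~\ref{thm:count} is tight up to a factor $e^2$ for arbitrarily large determinants. Under SETH, there is no $\eta>0$ for which the existence of a stable state can be decided in time $\det(I+W^2)^{1-\eta}$ times a polynomial in the input length.
\end{thm}

\begin{proof}
Let the formula have $m$ clauses, none of which contains a variable twice, and let $q=4N^2(m+2)$. Represent each variable by a block of $q$ labels with zero bias. Couple every two labels of a block with weight $(1+\frac m{2q})/(q-1)$. Represent a clause of $k$ literals by one label with bias $k/2$. Couple it to every label in the blocks of its variables with weight $\pm1/(2q)$, according to the sign of the literal.

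If two labels $i,j$ of one block disagree, then $z_i+z_j=-2W_{ij}<0$. So every block is constant in a stable state. When the blocks are constant, the field of a clause label is the number of true literals in the clause. The clause label has margin at least one exactly when the clause is satisfied and the label is $+1$. The clause labels change the field of a block label by at most $m/(2q)$, so all block labels have margin at least one. This gives the correspondence.

Let $P$ be the orthogonal projection of rank $N$ that averages within each block and vanishes on the clause labels. Counting the diagonal entries of the blocks, their off-diagonal entries and the clause couplings in turn,
\[
\norm{W-P}_F^2\le\frac Nq+\frac{N(1+m/2)^2}{q(q-1)}+\frac{mN}{2q}\le\frac1N .
\]
By the Hoffman--Wielandt inequality, the eigenvalues of $W$ can be written as $1+\delta_k$ for $k\le N$ and $\delta_k$ for $k>N$, with $\sum_k\delta_k^2\le1/N$. The function $\ln(1+\lambda^2)$ is $1$-Lipschitz and at most $\lambda^2$. Therefore
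\[
\ln\det(I+W^2)\le N\ln2+\sum_{k\le N}|\delta_k|+\sum_{k>N}\delta_k^2\le N\ln2+2 .
\]
The formula with no clauses gives $2^N$ stable states. A decision algorithm of the stated speed would decide satisfiability in time $2^{(1-\eta)N}$ times a polynomial.
\end{proof}

Corollary~\ref{cor:stable} and Theorem~\ref{thm:seth} together determine, under SETH, the best exponent of the determinant for finding a stable state: it is exactly one. The dependence on the loss is also necessary, even for very weak couplings.

\begin{thm}\label{thm:eth}
Under ETH, no algorithm decides whether an LMBM has a state of loss at most $S$ in time $f(S)K^{o(S)}$, for any function $f$. This holds even if $\det(I+4W^2)\le2$ and all weights have $O(\log K)$ bits.
\end{thm}

\begin{proof}
Under ETH, no algorithm decides in time $f(k)N^{o(k)}$ whether a graph on $N$ vertices has a dominating set of size at most $k$ \citep{Chen06}. Take such a graph with $N\ge\max(9,k)$, and let $\eta=N^{-4}$ and $q=3N^5$. Each vertex gets one \emph{selector} label and $q$ \emph{checker} labels. A vertex is selected if its selector is $+1$. Couple each checker with weight $\eta/2$ to the selectors in the closed neighborhood of its vertex. Choose its bias so that its field is $1-\eta+\eta s$, where $s$ is the number of selected vertices in that neighborhood. Choose the bias of each selector so that its field is $-1$ when all checkers are $+1$. The field of a selector is then at most $-1$ in every state.

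A dominating set of size at most $k$, with all checkers $+1$, has loss at most $2k$. Conversely, every selected vertex costs at least $2$, and the checkers of an undominated vertex cost at least $q\eta=3N>2k$. So a state of loss at most $2k$ exists exactly when such a dominating set does. Finally, $K=N+3N^6$, and $\norm W_F^2\le N^2q\eta^2/2=3/(2N)$. By \eqref{eq:facts}, $\det(I+4W^2)\le e^{6/N}\le2$.
\end{proof}

\section{Conclusions}

A small hinge loss makes exact inference fast in networks with cycles as well as in acyclic ones, at the price of a determinant of the coupling matrix. That determinant bounds the number of stable states, a random pivoting algorithm reaches each of them with the reciprocal probability, and under SETH no smaller power of it suffices. For Boltzmann machines, the loss and the coupling penalty used in training together bound the cost of inference, with no reference to tree-width.

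The results have limits. They cover binary labels with pairwise couplings, and we have not tested the algorithm on data. We do not claim that the constant $4$ or the coefficient of $S$ in $K^S\det(I+4W^2)$ is the best possible. The bound for stable states is optimal as a function of the determinant, but not for every matrix. For example, the difference $d$ of two stable states satisfies $d^\top Wd\ge\norm d_2^2$. So an LMBM whose eigenvalues are all below one has at most one stable state, although its determinant may be large. We do not know whether there is a determinantal bound that charges only for the eigenvalues whose magnitude is comparable to the margin or larger.

\end{document}
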